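# Event-Triggered Adaptive Output Feedback for Reaction-Diffusion PDE-ODE Cascades: Exponential Stability with an Asymptotically Optimal Overshoot Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of a reaction-diffusion PDE that drives a linear ODE. The spatially varying reaction coefficient and the Robin coefficient are unknown, apart from bounds expressed by a known number $\Lambda$. The ODE matrices are unknown within a known compact set of controllable pairs. Input updates must be at least $\tau$ apart, where $\tau$ is any prescribed time not exceeding one sixth of the shortest oscillation period of the ODE. For this cascade, Yuan, Wang and Diagne obtained asymptotic regulation by full-state adaptive event-triggered control with neural operator gains. Our controller measures only the ODE state and one boundary value of the PDE. It gives global exponential input-to-state stability at any prescribed rate, under disturbances and sensor noise, provided that the neural operator error and the triggering gain are below a tolerance independent of the initial state. For fixed $\tau$, rate and ODE family, the constant in the estimate is at most $\exp(\tau H+O(\Lambda))$, where $H$ is the sum of the positive eigenvalues of the actual PDE. No controller with dwell time $\tau$ has a constant below $\exp(\tau H-O(\Lambda))$, even if it knows the plant and the state. The best constant over the class is therefore $\exp(\frac{2\tau}{3\pi}\Lambda^{3/2}+O(\Lambda))$, whether or not the plant is known.

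## I. Introduction

### A. State of the art

**Adaptive Boundary Control of Parabolic PDEs.** Adaptive backstepping gives asymptotic regulation for unknown spatially varying coefficients, by state or output feedback [2]. For finitely many unknown constants, batch least-squares identifiers (BaLSI) give finite-time identification and exponential regulation [3]. They have been applied to PDE-ODE cascades with piecewise-constant inputs [4] and with output constraints [5]. The theorems of [3]–[5] assume exact full-state measurements.

**Event-Triggered Control and Neural Operators.** Event-triggered control (ETC) of known infinite-dimensional plants is treated in [6], [7], and dynamic triggering variables in [8]. DeepONets [9] have been used to compute gains in adaptive control [10] and in event-triggered gain scheduling [11].

The closest result to ours is Theorem 2 of Yuan, Wang and Diagne [1], which combines these tools for the cascade considered here. It assumes a nonnegative $C^2$ reaction coefficient $\lambda$, a known Robin coefficient $q>(\max\lambda+1)/2$, ODE matrices affine over a convex parameter set, and an exactly measured, undisturbed state. It gives convergence without a rate, and the bound $\Gamma(t)\le R(e^{\rho\Gamma(0)}-1)$ for a squared norm $\Gamma$ of the state and estimation errors. Its dwell time is dictated by the Lyapunov analysis. That paper also names BaLSI for spatially distributed coefficients as an open problem.

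**Transients in Adaptive Control.** For finite-dimensional plants, switching gives exponential stability [12], and the ideal projection algorithm gives a bounded noise gain as well [13]. Periodic probing recovers nearly nominal performance at the price of a large noise gain [14]. The exact minimax peak of a scalar problem is found in [15]. For known plants, the product of the unstable poles limits performance through Bode's integral [16] and data-rate theorems [17]. We know of no adaptive PDE controller whose transient has been matched by a lower bound.

### B. Contributions

All results hold under Assumptions 1–3 below: bounded PDE coefficients, a compact controllable ODE family, and a dwell time limited only by the oscillation frequencies of the ODE.

- **Robust exponential stability by output feedback.** For sufficiently small neural operator error and triggering gain, Theorem 2 replaces the asymptotic regulation of [1] by a linear estimate with any prescribed exponential rate. The estimate covers disturbances and sensor noise. The coefficient $\lambda$ need only be measurable, $q$ is unknown and may be negative, and the PDE is measured at one point.

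- **A matching lower bound for every plant.** One controller achieves the constant $e^{\tau H+C\Lambda}$ on each plant of the class without knowing $H$. Theorem 3 shows that $e^{\tau H-C\Lambda}$ is unavoidable, for any update times that respect the dwell time. Since $H$ can be of order $\Lambda^{3/2}$, uncertainty and partial measurement do not change the leading term of the worst-case exponent.

- **A BaLSI for spatially varying coefficients.** The identifier solves a convex least-squares problem on a window of length $4\tau$. Without disturbances, one jump of the input identifies the ODE matrices and the transfer function of the PDE exactly. It does not recover $\lambda$ itself, which the controller does not need.

The main new idea is a self-exciting nominal feedback (Lemma 4). Its input alternates in sign and dominates the transformed state, yet its overshoot is nearly minimal. The product of the estimation error and the signal size then stays at the noise level. We borrow the controller canonical form, the flatness series of [18], modulating functions [19], and the BaLSI selection rule of [3], [4]. Excitation proportional to the signal size appears in [14].

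The factor $e^{C\Lambda}$ is of lower order only when $H\gg\Lambda$. The tolerances in Theorem 2 are exponentially small in $\tau H+C\Lambda$, and we do not bound the size of the network.

Section II states the problem. Sections III and IV treat known plants, and Section V gives the adaptive design and the main result. Section VI proves the lower bound, and Section VII concludes.

### C. Notation

1. We write $u[t]=u(\cdot,t)$. The symbol $\|\cdot\|$ denotes Hilbert and operator norms, $|\cdot|$ finite-dimensional norms, and $\|\cdot\|_1$ the norm of sequences $x=(x_1,x_2,\dots)\in\ell^1$. Convolution in time is $*$, and $\partial=d/dt$.
2. We fix a dwell time $\tau>0$ and rates $\eta>\sigma>0$, and put $t_k=k\tau$.
3. The letter $C$ denotes positive constants that depend only on $\tau,\sigma,\eta$ and the ODE family. The letter $K$ denotes quantities of the form $e^{C\Lambda}$. Both may change from line to line unless they carry a subscript.

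## II. Problem Formulation

For $x\in[0,1]$ and $X(t)\in\mathbb R^n$, the plant and its measurements are
$$\dot X(t)=A(\theta)X(t)+B(\theta)u(0,t)+w_1(t),\tag{1}$$
$$u_t(x,t)=u_{xx}(x,t)+\lambda(x)u(x,t)+w_2(x,t),\tag{2}$$
$$u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t)+w_3(t),\tag{3}$$
$$y(t)=u(0,t)+w_4(t),\qquad Y(t)=X(t)+w_5(t).\tag{4}$$
The state is $z=(u,X)\in L^2(0,1)\times\mathbb R^n$, and $p=(\lambda,q,\theta)$ is unknown. The disturbances are measurable, and $|w(t)|:=\|w_2[t]\|+\sum_{i\ne2}|w_i(t)|$ is locally bounded. No bound on $w$ is known. With $w=0$, (1)–(3) is the plant of [1].

**Assumption 1.** For a known $\Lambda\ge1$, $\|\lambda\|_{L^\infty}\le\Lambda$ and $-\sqrt\Lambda\le q\le\Lambda$.

**Assumption 2.** The pairs $(A(\theta),B(\theta))$, $\theta\in\Pi$, form a known compact set of controllable pairs.

**Assumption 3.** Every eigenvalue $s$ of every $A(\theta)$ satisfies $\tau|\operatorname{Im}s|\le\pi/3$.

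Every family considered in [1] satisfies Assumptions 1 and 2 for some $\Lambda$. Assumption 3 does not involve the PDE, and it allows every $\tau$ when the ODE spectra are real. We call $p$ admissible if it belongs to this class. The goal is to bound $\|z(t)\|$ by the smallest possible multiple of
$$W(t)=e^{-\sigma t}\|z(0)\|+\sup_{0\le t'\le t}e^{-\sigma(t-t')}|w(t')|.\tag{5}$$
Note that $e^{\sigma t}W(t)$ is nondecreasing.

Let $\mu_1>\mu_2>\cdots$ and $\phi_l$ be the eigenvalues and orthonormal eigenfunctions of $\phi\mapsto\phi''+\lambda\phi$ with $\phi'(0)=\phi'(1)+q\phi(1)=0$. Let $\vartheta(\cdot,s)$ solve $\vartheta''+\lambda\vartheta=s\vartheta$ with $\vartheta(1)=1$ and $\vartheta'(1)=-q$. Define
$$H=\sum_l\max(\mu_l,0),\qquad D(s)=-\vartheta_x(0,s).\tag{6}$$
Both $\vartheta$ and $D$ are entire in $s$.

**Lemma 1.**

(a) $\mu_1\le4\Lambda$, $\mu_l\le\Lambda-\pi^2(l-2)^2$ for $l\ge2$, and $\mu_l\ge\operatorname{ess\,inf}\lambda-\pi^2l^2$. An interval of length one contains at most $C\sqrt\Lambda$ eigenvalues.

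(b) $\|\phi_l\|_\infty\le e^{C\sqrt\Lambda}$, $\ \|\vartheta(\cdot,s)\|_\infty+|D(s)|\le e^{C(\sqrt\Lambda+\sqrt{|s|})}$, and $\mu_l-\mu_{l+1}\ge e^{-C(\sqrt\Lambda+l)}$.

(c) The zeros of $D$ are the $\mu_l$, they are simple, and $1/D(s)=\sum_l\phi_l(0)\phi_l(1)/(s-\mu_l)$.

*Proof.* See Appendix A. ∎

Solutions are mild. That is, the modes $u_l=\langle u,\phi_l\rangle$ obey $\dot u_l=\mu_lu_l+\phi_l(1)(U+w_3)+\langle w_2,\phi_l\rangle$. Lemma 1 gives $\sum_l\int_0^{4\tau}e^{\mu_lt}dt\le K$. Hence, on any interval $I$ of length at most $4\tau$ starting at $t'$,
$$\sup_I\|z\|+\|u(0,\cdot)\|_{L^1(I)}\le K\big(\|z(t')\|+\|U\|_{L^\infty(I)}+\sup_I|w|\big).\tag{7}$$
The *undisturbed companion* on $I$ is the trajectory with $w=0$, the same input, and the same state at $t'$. By (7), it differs from the actual trajectory by at most $K\sup_I|w|$, uniformly for $z$ and $Y$ and in $L^1(I)$ for $y$.

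## III. Nominal State-Feedback Design

In Sections III–V, $U(t)=U_k$ on $[t_k,t_{k+1})$. For $w=0$ we write $z(t_{k+1})=Fz(t_k)+gU_k$. We omit the argument $\theta$.

### A. Transformation to a weighted shift

Let $w=0$ and $P(s,t)=\int_0^1\vartheta(x,s)u(x,t)\,dx$. Integration by parts gives
$$P_t=sP+U-D(s)y.\tag{8}$$
Let $\mathbf c$ be the row with $\mathbf cA^iB=0$ for $i<n-1$ and $\mathbf cA^{n-1}B=1$. Put $\alpha(s)=\det(sI-A)$ and $R(s)=\mathbf c\operatorname{adj}(sI-A)$. Then $R(s)B=1$ and $R(s)(sI-A)=\alpha(s)\mathbf c$. Therefore
$$Z(s;z):=\int_0^1\vartheta(x,s)u(x)\,dx+D(s)R(s)X\quad\text{obeys}\quad Z_t=sZ+U-D(s)\alpha(s)\,\mathbf cX.\tag{9}$$

Let $s_\nu$ list the $\mu_l$ together with the $n$ eigenvalues of $A$. Define
$$E(x)=\prod_\nu(1+e^{\tau s_\nu}x)=\sum_{j\ge0}E_jx^j,\qquad S(s)=E(-e^{-\tau s}),\tag{10}$$
and $\bar E(r)=\prod_\nu(1+|e^{\tau s_\nu}|r)$. We split $E=E^uE^X$ into its PDE and ODE factors. Let $\gamma$ be the positively oriented boundary of the half-strip
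$$\Sigma=\{s:\ \operatorname{Re}s\le4\Lambda+1+\max_\theta|A(\theta)|,\ \ |\operatorname{Im}s|\le\pi/(2\tau)\}.$$

**Lemma 2.**

(a) All $E_j$ are positive, the ratios $\rho_j=E_{j+1}/E_j$ are nonincreasing, and $\rho_0\le K$.

(b) $E(e^{\sigma\tau})\le Ke^{\tau H}$, and $E(r)\le K\max_jE_jr^j$ for all $r>0$.

(c) $\bar E(|e^{-\tau s}|)\le K|S(s)|$ on $\gamma$.

*Proof.* By Lemma 1(a),
$$\sum_le^{-\tau|\mu_l-x|}\le C\sqrt\Lambda\qquad(x\in\mathbb R).\tag{11}$$

(a) The real factors of $E$ are $1+ax$ and $1+2a\cos\beta\,x+a^2x^2$, with $a>0$ and, by Assumption 3, $|\beta|\le\pi/3$. Their coefficient sequences are positive and log-concave. Products of polynomials preserve this property [20, Prop. 2], and we pass to the limit. Also $\rho_0=\sum_\nu e^{\tau s_\nu}\le K$.

(b) Apply $\log(1+e^x)\le\max(x,0)+e^{-|x|}$ with $x=\tau(\mu_l+\sigma)$. At most $C\sqrt\Lambda$ eigenvalues exceed $-\sigma$, so (11) gives the first bound.

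Next, the probability distribution $j\mapsto E_jr^j/E(r)$ has variance
$$(r\,d/dr)^2\log E(r)=\sum_\nu\frac{re^{\tau s_\nu}}{(1+re^{\tau s_\nu})^2}\le C\sqrt\Lambda,$$
again by (11). By Chebyshev's inequality, some $j$ has probability at least $1/K$.

(c) Put $x_l=e^{\tau(\mu_l-s)}$. On $\gamma$, either $x_l$ is purely imaginary or $|x_l|\le e^{-\tau}$. In both cases
$$(1+|x_l|)/|1-x_l|\le1+C\min(|x_l|,1/|x_l|),$$
and (11) bounds the product. For each of the $n$ ODE factors, $e^{\tau(s_\nu-s)}$ has modulus at most $e^{-\tau}$ or makes an angle of at least $\pi/6$ with the positive axis. The corresponding ratio is then at most $C$. ∎

With $b(s)=\int_0^\tau e^{st}dt$, define the transformation
$$(Tz)_j=\frac{\tau}{2\pi\mathrm i}\int_\gamma\omega_j(s)\frac{e^{\tau s}}{b(s)}Z(s;z)\,ds\quad(j\ge1),\qquad \omega_j(s)=\frac{(-1)^jE_je^{-j\tau s}}{S(s)}.\tag{12}$$
It is real by conjugate symmetry. Lemma 2(c) gives $\sum_{j\ge0}|\omega_j|\le K$ on $\gamma$, and $1/|b(s)|\le C(1+|s|)$ on $\Sigma$.

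**Lemma 3.** Let $x=Tz$ and $x_0=U-\sum_{j\ge1}x_j$. Then
$$T(Fz+gU)=-(\rho_0x_0,\ \rho_1x_1,\ \rho_2x_2,\dots),\tag{13}$$
$$\|Tz\|_1\le K\|z\|,\qquad\|Fz\|\le K\|Tz\|_1.\tag{14}$$

*Proof.* See Appendix B. ∎

### B. A self-exciting feedback

The linear law $x_0=0$ stabilizes (13), but its input can vanish while the state is large. We use instead
$$h(x)=\sup_{j\ge0}\sum_{i=1}^j(|x_i|-2x_i),\qquad\Phi(x)=h(x)+\sum_{j\ge1}x_j.\tag{15}$$

**Lemma 4.** On $\ell^1$, $h$ is nonnegative and 3-Lipschitz, $\Phi$ is 4-Lipschitz, and $\Phi(x)\ge\frac12\|x\|_1$. Moreover, $x^+:=(\rho_0h(x),\rho_1x_1,\rho_2x_2,\dots)$ satisfies $h(x^+)=0$.

*Proof.* The Lipschitz bounds are immediate. Taking $j=0$ and $j\to\infty$ gives $h(x)\ge0$ and $h(x)\ge\|x\|_1-2\sum x_j$. Hence $\Phi(x)\ge h(x)/2+\sum x_j\ge\|x\|_1/2$.

With $x_0=h(x)$, all the sums $\sum_{i=0}^j(|x_i|-2x_i)$ are nonpositive. The weights $\rho_i$ are positive and nonincreasing, so Abel summation gives $\sum_{i=0}^j\rho_i(|x_i|-2x_i)\le0$ for all $j$. This says that $h(x^+)=0$. ∎

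Put $\xi_k=(-1)^kTz(t_k)$. The nominal law is $U_k=(-1)^k\Phi(\xi_k)$. The next theorem allows errors in its implementation.

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that $V_k\ge W(t_k)$, that $e^{\sigma t_k}V_k$ is nondecreasing, and that
$$|(-1)^kU_k-\Phi(\xi_k)|\le V_k\qquad(k\ge0).\tag{16}$$
Then $\|z(t_k)\|+|U_k|\le Ke^{\tau H}V_k$ for all $k$.

*Proof.* By (7), (13), (14) and (16), $\xi_{k+1}=\xi_k^++\delta_{k+1}$ with $\|\delta_{k+1}\|_1\le KV_{k+1}$. Put $\delta_0=\xi_0$. Lemma 4 gives $h(\xi_k)\le3\|\delta_k\|_1\le KV_k$. Thus
$$\|\xi_{k+1}-L\xi_k\|_1\le KV_{k+1},\qquad Lx:=(0,\rho_1x_1,\rho_2x_2,\dots).$$
Since $\|L^j\|=\rho_1\cdots\rho_j\le E_j$, Lemma 2(b) yields
$$\|\xi_k\|_1\le K\sum_{j=0}^kE_jV_{k-j}\le KE(e^{\sigma\tau})V_k\le Ke^{\tau H}V_k.$$
Now (16) bounds $U_k$. Finally, (7) and (14) give
$$\|z(t_{k+1})\|\le K\big(\|\xi_k\|_1+|U_k|+W(t_{k+1})\big),\tag{17}$$
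which bounds the state. ∎

## IV. Nominal Output-Feedback Design

We now compute $Tz(t_k)$ from the data of the last holding interval,
$$\mathcal Y_k=\big(U_{k-1},\ y(t_{k-1}+\cdot),\ Y(t_k)\big)\in\mathbb R\times L^1(0,\tau)\times\mathbb R^n.$$
Here $\|\mathcal Y_k\|$ is the sum of the three norms.

Fix an even function $\chi\ge0$ with integral one and support in $[-\tau/8,\tau/8]$, such that $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. The normalized Gevrey bump $\exp(-((\tau/8)^2-t^2)^{-2})$ is an example. Put $\psi=\chi*\chi$ and $\hat\psi(s)=\int\psi(t)e^{-st}dt$. On $\Sigma$, $\operatorname{Re}\hat\psi\ge\cos(\pi/8)$.

By Lemma 1(b) and Cauchy's estimate on $|s|=j^2$, the $j$th Taylor coefficients of $D=\sum D_js^j$ and of $\vartheta$ are at most $KC^j/(j!)^2$. Hence
$$f_p=\sum_{j\ge0}D_j\chi^{(j)}$$
is smooth, and its derivatives of order at most $n+1$ are bounded by $K$. We represent the plant by $\Theta_p=(f_p,A,B)$. For any $\Theta=(f,A,B)$, set
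$$\|\Theta\|_*=\|\chi*f\|_\infty+|A|+|B|.$$

**Lemma 5.** Along undisturbed trajectories,
$$f_p*y=\chi*U.\tag{18}$$
Moreover, with $I_s[\varphi](t)=\int_{\tau/2-t}^\infty e^{s(\tau-t-v)}\varphi(v)\,dv$,
$$P(s,t_k)=\frac1{\hat\psi(s)}\int_0^\tau\Big(I_s[\psi](t)\,U_{k-1}-I_s[\chi*f_p](t)\,y(t_{k-1}+t)\Big)dt\qquad(s\in\Sigma).\tag{19}$$

*Proof.* Write $P=\sum P_js^j$. Then (8) reads $U=D_0y+\dot P_0$ and $P_{j-1}=D_jy+\dot P_j$. Convolve with $\chi$ and iterate. The remainders tend to zero because $C^j(j!)^{-1/2}\to0$, which proves (18).

The same iteration with $\psi$ gives $\psi*P(s,\cdot)=\Psi_s*y$, where
$$\Psi_s=\sum_{j>i\ge0}D_js^i\psi^{(j-i-1)},\qquad\Psi_s'-s\Psi_s=\chi*f_p-D(s)\psi .$$
Take $k=1$ without loss of generality. The function $I_s[\psi]$ equals $0$ at $t=0$ and $\hat\psi(s)$ at $t=\tau$. Its derivative is $-sI_s[\psi]+e^{s\tau/2}\psi(\tau/2-t)$. Integrating the derivative of $I_s[\psi]P$ and using (8), we get
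$$\hat\psi(s)P(s,\tau)=e^{s\tau/2}(\Psi_s*y)(\tau/2)+\int_0^\tau I_s[\psi]\,(U_0-D(s)y)\,dt .$$
Since $e^{s\tau/2}\Psi_s(\tau/2-t)=-I_s[\Psi_s'-s\Psi_s](t)$, this is (19). ∎

Define the linear *gain operator* $G_p$ as follows. The sequence $G_p\mathcal Y_k$ is given by (12), with $Z$ replaced by the right side of (19) plus $D(s)R(s)Y(t_k)$.

**Lemma 6.** For admissible $p,p^\circ$ and $k\ge1$,
$$\|G_p\|\le K,\qquad\|Tz(t_k)-G_p\mathcal Y_k\|_1\le KW(t_k),\tag{20}$$
$$\|G_p-G_{p^\circ}\|\le K_1\|\Theta_p-\Theta_{p^\circ}\|_*.\tag{21}$$

*Proof.* If $\varphi$ is supported in $[-\tau/4,\tau/4]$, then $\tau-t-v\in[-\tau/4,\tau/2]$ in the integral defining $I_s[\varphi]$. Hence
$$|I_s[\varphi]|\le Ke^{\tau|s|/4}\|\varphi\|_\infty\qquad(s\in\Sigma).\tag{22}$$
The factor $e^{\tau s}$ in (12) absorbs this growth, so $\|G_p\|\le K$. By Lemma 5, $G_p$ is exact on the undisturbed companion, which completes (20). Inequality (21) is proved in Appendix C. ∎

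By (7) and (17), there is also a constant $K_2=e^{C\Lambda}$ such that, for every admissible plant and every sequence of inputs,
$$\|\mathcal Y_k\|\le K_2\big(\|\xi_{k-2}\|_1+|U_{k-2}|+|U_{k-1}|+W(t_k)\big)\qquad(k\ge2).\tag{23}$$

## V. Neural Operator-Based Adaptive Event-Triggered Design

### A. Adaptive control design

Let $\mathcal B$ be a centered closed ball of radius $K_0=e^{C\Lambda}$ in the Hilbert space $L^2(-\tau/8,\tau/8)\times\mathbb R^{n\times n}\times\mathbb R^n$, large enough to contain every $\Theta_p$. For $\hat\Theta=(\hat f,\hat A,\hat B)\in\mathcal B$, define the residual
$$\mathcal R(\hat\Theta)=\big(\hat f*y-\chi*U,\ \ \chi'*Y-\hat A\,\chi*Y-\hat B\,\chi*y\big).$$
Choose any $\hat\Theta_0=\dots=\hat\Theta_3\in\mathcal B$. For $k\ge4$, let $\hat\Theta_k$ be the point nearest to $\hat\Theta_{k-1}$ in the set
$$\operatorname*{arg\,min}_{\hat\Theta\in\mathcal B}\int_{t_{k-4}+\tau/8}^{t_k-\tau/8}|\mathcal R(\hat\Theta)(t)|^2dt .\tag{24}$$
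The cost is continuous and convex, so this set is nonempty, closed and convex. It uses only data from $[t_{k-4},t_k]$, and no measured signal is differentiated.

**Lemma 7.** For $k\ge4$, let $J_k=\max_{1\le i\le3}|U_{k-i}-U_{k-i-1}|$. Then
$$J_k\|\hat\Theta_k-\Theta_p\|_*\le K\sup_{[t_{k-4},t_k]}|w|.\tag{25}$$

*Proof.* Call the supremum $\bar w$. Passing to the undisturbed companion changes every residual by at most $K\bar w$ in $L^2$, by Young's inequality. For the companion, $\mathcal R(\Theta_p)=0$ by (1) and (18). By minimality, the companion's residual $(r_1,r_2)$ at $\hat\Theta_k=(\hat f,\hat A,\hat B)$ has $L^2$ norm at most $K\bar w$. All signals below belong to the companion.

Let $t_*\in\{t_{k-3},t_{k-2},t_{k-1}\}$, and let $J$ be the jump of $U$ there. For $|t-t_*|\le\tau/4$, the following convolutions involve only times within $\tau/2$ of $t_*$. By (18),
$$(f_p'*r_1)(t)=\big((\hat f-f_p)*\chi*\dot U\big)(t)=J\,\big(\chi*(\hat f-f_p)\big)(t-t_*).$$
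Therefore $|J|\,\|\chi*(\hat f-f_p)\|_\infty\le K\bar w$.

Put $\tilde A=A-\hat A$ and $\tilde B=B-\hat B$, so that $r_2=\tilde A\,\chi*X+\tilde B\,\chi*y$. In the sense of distributions, $\alpha(\partial)X=\operatorname{adj}(\partial I-A)By$. Hence
$$\big((\alpha(\partial)f_p')*r_2\big)(t)=J\,(Q(\partial)\psi)(t-t_*),\qquad Q(s)=\tilde A\operatorname{adj}(sI-A)B+\tilde B\alpha(s).$$
The linear map $(\tilde A,\tilde B)\mapsto Q(\partial)\psi$ is injective. Indeed, $Q(\partial)\psi=0$ forces $Q=0$. The leading coefficient then gives $\tilde B=0$, and controllability gives $\tilde A=0$. By the compactness in Assumption 2, $|\tilde A|+|\tilde B|\le C\|Q(\partial)\psi\|_\infty$. Thus $|J|(|\tilde A|+|\tilde B|)\le K\bar w$. ∎

The estimate $\hat\Theta_k$ need not represent an admissible plant. The neural operator therefore has to project and compute gains at once. We identify $G_p$ with its kernel, which is a continuous $\ell^1$-valued function on $[0,\tau]$ together with the coefficients of $U_{k-1}$ and $Y(t_k)$. A DeepONet [9] is a finite sum of products of branch networks, which read finitely many linear functionals of $\Theta$, and trunk networks, which represent kernels.

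**Lemma 8.** For every $\iota>0$ there is a DeepONet $\hat G$ such that
$$\|\hat G(\Theta)-G_p\|\le2K_1\|\Theta-\Theta_p\|_*+\iota\quad\text{for all }\Theta\in\mathcal B\text{ and all admissible }p.\tag{26}$$

*Proof.* We use a partition of unity, as in [21]. Fix $\varepsilon>0$. The functions $\chi*f$ with $\Theta\in\mathcal B$ are bounded and equicontinuous. Let $\mathsf s(\Theta)$ consist of $A$, $B$ and the values of $\chi*f$ on a finite grid. For a fine enough grid, and with the sum norm on these vectors,
$$\|\Theta-\Theta'\|_*\le|\mathsf s(\Theta)-\mathsf s(\Theta')|+\varepsilon\qquad(\Theta,\Theta'\in\mathcal B).$$
Cover the compact set $\mathsf s(\mathcal B)$ by finitely many open $\varepsilon$-balls with centers $\mathsf s(\Theta^i)$. Let $\beta_i$ be a subordinate continuous partition of unity. Choose admissible $p_i$ that minimize $\|\Theta^i-\Theta_{p_i}\|_*$ to within $\varepsilon$.

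If $\beta_i(\mathsf s(\Theta))>0$, then for every admissible $p$,
$$\|\Theta_{p_i}-\Theta_p\|_*\le2\|\Theta^i-\Theta_p\|_*+\varepsilon\le2\|\Theta-\Theta_p\|_*+5\varepsilon.$$
By (21), $\sum_i\beta_i(\mathsf s(\Theta))G_{p_i}$ satisfies (26) with error $5K_1\varepsilon$. Take $\varepsilon=\iota/(10K_1)$.

One-hidden-layer networks with a continuous nonpolynomial activation approximate continuous functions uniformly on compact sets [22]. Truncate the finitely many kernels to finitely many components, and replace them and the $\beta_i$ by such networks, with total error at most $\iota/2$. ∎

The continuous extension of $\Theta_p\mapsto G_p$, evaluated at a $\|\cdot\|_*$-nearest point of the compact closure of $\{\Theta_p\}$, satisfies (26) with $\iota=0$. The results below therefore also cover the design without a neural operator.

Set $U_0=\dots=U_3=0$. For $k\ge4$, compute
$$\hat\xi_k=(-1)^k\hat G(\hat\Theta_k)\mathcal Y_k,\qquad v_k=\max\Big\{\Phi(\hat\xi_k),\ \|\mathcal Y_k\|-3K_2\big(|U_{k-1}|+|U_{k-2}|\big)\Big\}.\tag{27}$$
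The second entry guarantees excitation even when the estimate is poor. With a triggering gain $\kappa\ge0$ and $m_0=0$, the event-triggering mechanism is
$$m_k=e^{-\eta\tau}m_{k-1}+\kappa\|\mathcal Y_k\|\quad(k\ge1),\qquad U_k=\begin{cases}(-1)^kv_k,&\text{if }|(-1)^kv_k-U_{k-1}|>m_k,\\U_{k-1},&\text{otherwise}\end{cases}\quad(k\ge4).\tag{28}$$

### B. Main result

**Theorem 2.** Let Assumptions 1–3 hold. There is a constant $C_*$, depending only on $\tau,\sigma,\eta$ and the ODE family, with the following property. Apply the controller (24), (27), (28) to the plant (1)–(4), with any $\hat G$ satisfying (26) and with
$$\iota+\kappa\le e^{-\tau H-C_*\Lambda}.\tag{29}$$
For every $z(0)\in L^2(0,1)\times\mathbb R^n$ and every $w$, the closed loop has a unique global solution, its input updates are at least $\tau$ apart, and the following hold.

1. For all $k\ge0$ and $t\in[t_k,t_{k+1})$,
$$\|z(t)\|+|U(t)|+m_k\le e^{\tau H+C_*\Lambda}\Big(e^{-\sigma t}\|z(0)\|+\sup_{0\le t'\le t}e^{-\sigma(t-t')}|w(t')|\Big).\tag{30}$$

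2. The estimates $\hat\Theta_k$ and the gains $\hat G(\hat\Theta_k)$ are bounded, and (25) holds. If $w=0$, then $\|\hat\Theta_k-\Theta_p\|$ is nonincreasing. It vanishes from the sampling instant after the first jump of $U$ onward.

3. If $w=0$, then $\Gamma(t)=\|z(t)\|^2+U(t)^2+m_k^2+\|\hat\Theta_k-\Theta_p\|^2$ satisfies $\Gamma(t)\le e^{2\tau H+2C_*\Lambda}\Gamma(0)$.

By Lemma 1(a), $H\le\frac2{3\pi}\Lambda^{3/2}+C\Lambda$. One choice of $\iota,\kappa>0$ therefore satisfies (29) for the whole class. The resulting controller satisfies (30) on each plant with that plant's own $H$.

*Proof.* The solution is constructed one interval at a time, and updates occur only at the $t_k$. Define $V_0=W(0)$ and
$$V_k=W(t_k)+(\iota+\kappa)\max_{1\le i\le k}e^{-\sigma(t_k-t_i)}\|\mathcal Y_i\|.$$
Then $e^{\sigma t_k}V_k$ is nondecreasing and $\iota\|\mathcal Y_k\|\le V_k$. Since $\eta>\sigma$, we have $m_k\le CV_k$. By (28),
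$$|(-1)^kU_k-v_k|\le m_k\qquad(k\ge4).\tag{31}$$
By (20) and (26), $\|\hat G\|\le K$ on $\mathcal B$, so $0\le v_k\le K\|\mathcal Y_k\|$. Applying (7) finitely many times gives
$$\|z(t_k)\|,\ \|\mathcal Y_k\|,\ |U_k|\le KW(t_k)\qquad(k\le5).\tag{32}$$

*Step 1: the input jumps dominate the data.* Let $k\ge6$. The second entry of (27) at time $k-2$, together with (31), gives
$$\|\mathcal Y_{k-2}\|\le|U_{k-2}|+m_{k-2}+3K_2(|U_{k-3}|+|U_{k-4}|).$$
By (20), $\|\xi_{k-2}\|_1\le K(\|\mathcal Y_{k-2}\|+V_k)$. Thus (23) yields $\|\mathcal Y_k\|\le K(\sum_{i=1}^4|U_{k-i}|+V_k)$.

Since $(-1)^iU_i\ge-m_i$ for every $i$,
$$|U_i|+|U_{i-1}|\le|U_i-U_{i-1}|+2m_i+2m_{i-1}.$$
Using this for $i=k-1$ and $i=k-3$, we obtain
$$\|\mathcal Y_k\|\le K(J_k+V_k).\tag{33}$$
By (32), this also holds for $k=4,5$.

*Step 2: the reconstruction error is at the noise level.* We have $\|\hat\Theta_k-\Theta_p\|_*\le K$, and (25) gives $J_k\|\hat\Theta_k-\Theta_p\|_*\le KV_k$. By (20), (26) and (33), for $k\ge4$,
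$$\|\hat\xi_k-\xi_k\|_1\le\big(2K_1\|\hat\Theta_k-\Theta_p\|_*+\iota\big)\|\mathcal Y_k\|+KV_k\le KV_k.\tag{34}$$

*Step 3: the forced excitation is at the noise level.* Let $k\ge6$. Lemma 4, (31) and (34) give
$$\|\xi_{k-2}\|_1\le2\Phi(\hat\xi_{k-2})+KV_k\le2v_{k-2}+KV_k\le2|U_{k-2}|+KV_k.$$
Substituting in (23), we find
$$\|\mathcal Y_k\|\le3K_2(|U_{k-1}|+|U_{k-2}|)+KV_k.$$
So the second entry of the maximum in (27) is at most $KV_k$. The first entry is nonnegative, hence $|v_k-\Phi(\hat\xi_k)|\le KV_k$. With (31), (34) and the Lipschitz bound on $\Phi$, this gives
$$|(-1)^kU_k-\Phi(\xi_k)|\le KV_k.$$
By (32), the same holds for $k\le5$.

*Step 4: small gain.* Theorem 1, applied to the sequence $KV_k$, and then (7) give
$$\|z(t_k)\|,\ |U_k|,\ \|\mathcal Y_k\|\le K_3e^{\tau H}V_k,$$
where $K_3=e^{C\Lambda}$ does not depend on $\iota,\kappa\in[0,1]$. Since $e^{\sigma t_k}V_k$ is nondecreasing,
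$$V_k\le W(t_k)+(\iota+\kappa)K_3e^{\tau H}V_k.$$
If $e^{C_*\Lambda}\ge2K_3$, then (29) implies $V_k\le2W(t_k)$. Applying (7) on $[t_k,t]$ and enlarging $C_*$ proves (30).

*Step 5: the estimates.* If $w=0$, then $\Theta_p$ belongs to the convex set (24). Projection onto that set does not increase the distance to $\Theta_p$. When $J_k>0$, (25) gives $\hat A=A$, $\hat B=B$ and $\chi*(\hat f-f_p)=0$. Both factors of this convolution have entire Fourier transforms, so $\hat f=f_p$. This proves property 2, and property 3 follows from properties 1 and 2. ∎

## VI. Lower Bound and Example

### A. The overshoot forced by a dwell time

**Theorem 3.** For every PDE satisfying Assumption 1 there is $u[0]$ with $\|u[0]\|=1$ and the following property. Let $w=0$, and let $U$ be constant between any times $0=t_0^*<t_1^*<\cdots$ with $t_{j+1}^*-t_j^*\ge\tau$. Then
$$\sup_{t\ge0}\|u[t]\|\ge e^{\tau H-C\Lambda}.$$

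*Proof.* Let $N\le C\sqrt\Lambda$ be the number of eigenvalues $\mu_l\ge1$. Then $H\le\sum_{l=2}^N\mu_l+C\Lambda$, so we may assume $N\ge3$. Take
$$u[0]=N^{-1/2}\sum_{l\le N}(-1)^l\operatorname{sgn}(\phi_l(1))\,\phi_l.$$
Suppose $M=\sup_t\|u[t]\|<\infty$. We may assume that the sequence $t_j^*$ is infinite.

For $\zeta(x)=1+q(1-x^2)/2$ we have $\frac d{dt}\langle u,\zeta\rangle=U+\langle u,\zeta''+\lambda\zeta\rangle$. Integration over $[t_j^*,t_j^*+\tau]$ gives $|U|\le KM$. The jumps $\Delta_j$ of $U$, with $\Delta_0=U(0)$, therefore satisfy $|\Delta_j|\le KM$. Boundedness of the unstable modes forces
$$\sum_{j\ge0}\Delta_je^{-\mu_lt_j^*}=-\mu_lu_l(0)/\phi_l(1)\qquad(l\le N).\tag{35}$$
The right sides alternate in sign and have modulus at least $1/K$.

We use Descartes' rule: a nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes [23, Part V]. It shows that there is a unique $\varphi(t)=\sum_{l\le N}d_le^{-\mu_lt}$ with $d_N=1$ that vanishes at $t_0^*,\dots,t_{N-2}^*$. It also shows that the $d_l$ alternate strictly in sign.

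By Rolle's theorem, all $N-2$ possible zeros of $(e^{\mu_Nt}\varphi)'$ lie before $t_{N-2}^*$. So $e^{\mu_Nt}\varphi$ increases from $0$ to $1$ after that time. Multiplying (35) by $d_l$ and summing gives
$$|d_1|/K\le\Big|\sum_{j\ge N-1}\Delta_j\varphi(t_j^*)\Big|\le KMe^{-(N-1)\tau\mu_N}.\tag{36}$$

We claim that $|d_1|$ is smallest when $t_j^*=j\tau$. Move the zeros to these positions one at a time, in increasing order. Let $\tilde\varphi$ result from $\varphi$ by moving $t_i^*$ to the left. Then $\varphi-\tilde\varphi$ has at most $N-1$ terms and vanishes at the $N-2$ common zeros. It has no other zeros, and these are simple.

At the old position $t_i^*$, the difference has the sign $(-1)^{N-1-i}$. There are $i$ common zeros to the left, so its sign near $-\infty$ is $(-1)^{N-1}$. This is also the sign of $\tilde d_1$. Hence $|d_1|\ge|\tilde d_1|$, which proves the claim.

For $t_j^*=j\tau$, put $x_l=e^{-\tau\mu_l}$. Then $d_l$ is proportional to $\prod_{i\ne l}(x_l-x_i)^{-1}$, so
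$$|d_1|=\prod_{l=2}^{N-1}\frac{x_N-x_l}{x_l-x_1}\ge\prod_{l=2}^{N-1}e^{\tau(\mu_l-\mu_N)}\big(1-e^{-\tau(\mu_l-\mu_N)}\big).$$
By Lemma 1(b), each of the at most $C\sqrt\Lambda$ brackets is at least $e^{-C\sqrt\Lambda}$. Now (36) gives $M\ge K^{-1}\exp(\tau\sum_{l=2}^N\mu_l)$. ∎

**Corollary 1.** Fix $\tau$, $\sigma$ and an ODE family satisfying Assumptions 2 and 3. Let $M^*(\Lambda)$ be the infimum of the $M$ for which one causal controller, with dwell time $\tau$ and measurements (4), ensures $\|z(t)\|\le MW(t)$ for all admissible plants, initial states and disturbances. Then
$$\log M^*(\Lambda)=\frac{2\tau}{3\pi}\Lambda^{3/2}+O(\Lambda).$$
The same formula holds if the controller knows $p$ and measures $z$ exactly.

*Proof.* We have $\sum_{l\ge1}\max(\Lambda-\pi^2l^2,0)=\frac2{3\pi}\Lambda^{3/2}+O(\Lambda)$. By Lemma 1(a), this is the supremum of $H$ up to $O(\Lambda)$, and $\lambda\equiv\Lambda$ attains it to that order. Apply Theorems 2 and 3. ∎

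### B. Example

The example of [1] has $\lambda(x)=10\cos(9\arccos x)+10$, $q=15$ and
$$A(\theta)=\begin{pmatrix}\theta&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad|\theta|\le2.$$
It is simulated there with dwell time $5\times10^{-4}$. Assumptions 1 and 2 hold with $\Lambda=30$. The ODE spectra are real, so Theorem 2 applies for every $\tau$ and every $\sigma$. At this value of $\Lambda$ the term $C_*\Lambda$ need not be small compared with $\tau H$, and we make no claim about numerical performance.

## VII. Conclusion

Under Assumptions 1–3 and the tolerance (29), adaptive event-triggered output feedback with neural operator gains makes the uncertain cascade exponentially input-to-state stable. On every plant, its stability constant is within a factor $e^{C\Lambda}$ of the best possible with full knowledge. It remains open to bound the size of the network, to relax Assumption 3, and to find the optimal constant when $\tau$ shrinks as $\Lambda$ grows.

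## Appendix

### A. Proof of Lemma 1

(a) The quadratic form of the operator is $\mathcal Q(\phi)=-\|\phi'\|^2-q\phi(1)^2+\int\lambda\phi^2$ on $H^1(0,1)$. From $\phi(1)^2\le\|\phi\|^2+2\|\phi\|\|\phi'\|$ we get
$$\mathcal Q(\phi)\le-\tfrac12\|\phi'\|^2+4\Lambda\|\phi\|^2,\tag{A.1}$$
so $\mu_1\le4\Lambda$. On the codimension-one subspace $\phi(1)=0$, the form with $\lambda=0$ has eigenvalues $-\pi^2(l-\frac12)^2$. The min-max principle gives the other two bounds.

In particular, $|\mu_l+\pi^2l^2|\le C(\Lambda+l)$. If $l<l'$ and $\mu_l-\mu_{l'}\le1$, then $l'^2-l^2\le C(\Lambda+l')$. Hence $l'-l\le\min\{l',C(1+\Lambda/l')\}\le C\sqrt\Lambda$.

(b) Put $\beta^2=5\Lambda-\mu_l\ge\Lambda$ and $\mathcal E=\phi_l^2+\phi_l'^2/\beta^2$. Since $\phi_l''+\beta^2\phi_l=(5\Lambda-\lambda)\phi_l$, we have $|\mathcal E'|\le6\sqrt\Lambda\,\mathcal E$. By (A.1), $\int_0^1\mathcal E\le3$. This bounds $\|\phi_l\|_\infty$.

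With $\beta=\sqrt{|s|+\Lambda}$, Grönwall's inequality gives $\beta|\vartheta|+|\vartheta_x|\le(\beta+|q|)e^\beta$. This bounds $\vartheta$ and $D$.

The functions $\vartheta(\cdot,\mu_l)=\phi_l/\phi_l(1)$ are orthogonal, so $\|\vartheta(\cdot,\mu_l)-\vartheta(\cdot,\mu_{l+1})\|\ge e^{-C\sqrt\Lambda}$. By Cauchy's estimate, $\|\vartheta_s\|\le e^{C(\sqrt\Lambda+l)}$ on $[\mu_{l+1},\mu_l]$. This bounds the gap.

(c) Green's identity gives $(s-\mu_l)\int_0^1\vartheta\phi_l\,dx=D(s)\phi_l(0)$. By (a) and (b), the resulting eigenfunction expansion of $\vartheta(\cdot,s)$ converges uniformly. Evaluate it at $x=1$, and note that $\phi_l(0)\phi_l(1)\ne0$. ∎

### B. Proof of Lemma 3

*Boundedness.* Lemma 1(b) gives $|Z(s;z)|\le Ke^{C\sqrt{|s|}}\|z\|$. With the bounds stated after (12), this yields $\|Tz\|_1\le K\|z\|$.

For $j\ge0$, put
$$c_j(z)=\frac\tau{2\pi\mathrm i}\int_\gamma\frac{e^{(1-j)\tau s}Z(s;z)}{b(s)S(s)}\,ds,$$
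so that $(Tz)_j=(-1)^jE_jc_j(z)$. We have $\sum_{j\ge0}\omega_j=1$, and $e^{\tau s}Z/b$ is holomorphic and exponentially decaying in $\Sigma$. Cauchy's theorem therefore gives
$$c_0(z)=-\sum_{j\ge1}(Tz)_j.\tag{B.1}$$

*The shift identity.* Integrating (9) over one holding interval gives
$$Z(s;Fz+gU)=e^{\tau s}Z(s;z)+b(s)U-D(s)\alpha(s)\int_0^\tau e^{s(\tau-t)}\mathbf cX(t)\,dt.$$
The last term contributes nothing to $c_j$. Indeed, $D\alpha/S$ is holomorphic on $\Sigma$. Close the contour by vertical segments that tend to $-\infty$ and keep a fixed distance from the $\mu_l$, as Lemma 1(a) permits. On these segments, the argument of Lemma 2(c) bounds $\bar E/|S|$ uniformly, and hence also $|e^{-j\tau s}/S|$. The remaining factor $e^{\tau s}$ makes their contribution tend to zero.

With $a=e^{\tau s}$, the term $bU$ contributes $\frac U{2\pi\mathrm i}\oint da/(a^jE(-1/a))$, taken around a right half-disc that contains all the poles. In the closed left half-plane, $1/E(-1/a)$ has no poles and tends to zero faster than any power as $a\to0$. So we may integrate over the full circle instead. Expansion at infinity gives $U\delta_{j1}$ for $j\ge1$. Thus
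$$c_j(Fz+gU)=c_{j-1}(z)+\delta_{j1}U\qquad(j\ge1).$$
Together with (B.1), this is (13).

*Injectivity.* Suppose $Tz=0$, so that $c_j(z)=0$ for all $j\ge0$. Let $s_\nu$ occur $d$ times in the list of eigenvalues, and let $1\le i\le d$. The function $S(s)/(1-e^{\tau(s_\nu-s)})^i$ is a power series in $e^{-\tau s}$ majorized by $\bar E$. By Lemma 2(c) we may integrate term by term, which gives
$$\int_\gamma\frac{e^{\tau s}Z(s;z)}{b(s)(1-e^{\tau(s_\nu-s)})^i}\,ds=0.$$
Taking residues for $i=1,\dots,d$ shows that $Z$ vanishes at $s_\nu$ to order at least $d$.

Since $Z(\mu_l;z)=\langle u,\phi_l\rangle/\phi_l(1)$, we get $u=0$. The zeros of $D$ are simple, so $\alpha$ divides the polynomial $R(s)X$, whose degree is less than $n$. Hence $R(s)X\equiv0$, that is, $\mathbf cA^iX=0$ for all $i$. The matrix $(\mathbf cA^{i+j}B)_{0\le i,j<n}$ is nonsingular, so $X=0$.

*The inverse bound.* The operator $F$ is block triangular. Its PDE block $F_u$ is self-adjoint with eigenvalues $e^{\tau\mu_l}$, its ODE block is $e^{\tau A}$, and its coupling block has norm at most $K$. The function $E^u(x)(I+xF_u)^{-1}$ is entire, with norm at most $E^u(|x|)$. Also $|\operatorname{adj}(I+xe^{\tau A})|\le C(1+|x|)^{n-1}$, and $E^X(r)$ is comparable to $(1+r)^n$. Block inversion shows that
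$$N(x):=E(x)(I+xF)^{-1}=\sum_{j\ge0}N_jx^j$$
is entire and satisfies $\|N(x)\|\le KE(|x|)$.

For $r=1/\rho_j$, the largest term of $E(r)$ is $E_jr^j$. Cauchy's estimate and Lemma 2(b) give $\|N_j\|\le KE_j$. Since $N_0=I$ and $N_j=E_jI-FN_{j-1}$, we also have $\|FN_{j-1}\|\le KE_j$.

Let $\mathbf 1_j$ be the $j$th unit sequence. We claim that $TN_{j-1}g=-E_j\mathbf 1_j$. For $j=1$ this is (13) with $z=0$ and $U=1$. The induction step is (13) with $z=-N_{j-1}g$ and $U=E_j$.

Given $z$, set $z^{(i)}=-\sum_{j=1}^i(Tz)_jN_{j-1}g/E_j$. Then $Tz^{(i)}\to Tz$ in $\ell^1$, so $TFz^{(i)}\to TFz$ by (13). The series for $Fz^{(i)}$ converges absolutely, and its sum has norm at most $K\|Tz\|_1$. By injectivity, that sum is $Fz$. ∎

### C. Proof of (21)

Put $\varrho=\|\Theta_p-\Theta_{p^\circ}\|_*$, and mark the quantities of $p^\circ$ with a circle. The Laplace transform of $\chi*f_p$ is $D\hat\psi$. Hence
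$$|D(s)-D^\circ(s)|\le C\varrho\,e^{\tau|s|/4}\qquad(s\in\Sigma).\tag{C.1}$$

*Eigenvalues.* Fix $l$ and $i\le l$, and let $d$ be the distance from $\mu_i^\circ$ to $\{\mu_j\}$. By Lemma 1(a), $d\le|\mu_i-\mu_i^\circ|\le C(\Lambda+l)$, and $|\mu_i^\circ-\mu_j|\ge j^2$ for $j\ge C(\sqrt\Lambda+l)$. If $d>0$, Lemma 1(b),(c) therefore give $1/|D(\mu_i^\circ)|\le Kl/d$. Since $D^\circ(\mu_i^\circ)=0$, (C.1) yields
$$d\le\beta_l:=K\varrho\,e^{\tau\pi^2l^2/4+Cl}.$$
The same holds with the two plants exchanged. Let $\varepsilon_l=e^{-C(\sqrt\Lambda+l)}$ be the gap bound of Lemma 1(b).

If $2\beta_l<\varepsilon_l$, then $|\mu_i-\mu_i^\circ|\le\beta_l$ for all $i\le l$, by induction on $i$. Indeed, suppose by symmetry that $\mu_i^\circ\ge\mu_i$, and choose $j$ with $|\mu_i^\circ-\mu_j|\le\beta_l$. If $j<i$, then $|\mu_i^\circ-\mu_j^\circ|\le2\beta_l$, which contradicts the gap bound. So $\mu_j\le\mu_i\le\mu_i^\circ$, which proves the step.

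If $2\beta_l\ge\varepsilon_l$, then $|\mu_l-\mu_l^\circ|\le C(\Lambda+l)\beta_l/\varepsilon_l$. In both cases $|\mu_l-\mu_l^\circ|\le K\varrho\,e^{\tau\pi^2l^2/4+Cl}$. Consequently,
$$\sum_l\big|e^{\tau\mu_l/2}-e^{\tau\mu_l^\circ/2}\big|\le K\varrho\sum_le^{-\tau\pi^2l^2/4+Cl}\le K_4\varrho.\tag{C.2}$$

*Weights.* Let $s\in\gamma$ and $r=|e^{-\tau s}|$. We claim that
$$\sum_j|\omega_j(s)-\omega_j^\circ(s)|\le K\varrho(1+\sqrt r).\tag{C.3}$$
The left side is at most $K$, so we may assume $K_4\varrho\sqrt r\le1$.

Let $E^+$ and $E^-$ be the PDE products formed with $\max(\mu_l,\mu_l^\circ)$ and $\min(\mu_l,\mu_l^\circ)$. The coefficients of both $E^u$ and $E^{u\circ}$ lie between those of $E^-$ and $E^+$. The function $\log(1+x^2)$ is 1-Lipschitz, so (C.2) gives $E^+(r)\le e^{K_4\varrho\sqrt r}E^-(r)$. Hence
$$\sum_j|E_j^u-E_j^{u\circ}|r^j\le E^+(r)-E^-(r)\le2K_4\varrho\sqrt r\,E^u(r).$$
The coefficients of $E^X(x)=\det(I+xe^{\tau A})$ are Lipschitz in $A$, and $E^X(r)$ is comparable to $(1+r)^n$. It follows that
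$$\sum_j|E_j-E_j^\circ|r^j\le K\varrho(1+\sqrt r)E(r).$$
This also bounds $|S-S^\circ|$. Now (C.3) follows from Lemma 2(c) and the identity
$$\omega_j-\omega_j^\circ=\frac{(-1)^j(E_j-E_j^\circ)e^{-j\tau s}}S+\omega_j^\circ\,\frac{S^\circ-S}S.$$

*Gains.* Consider data of norm one. The expression that replaces $Z$ in the definition of $G_p$ is at most $Ke^{\tau|s|/4}$ on $\gamma$. By Assumption 2, the coefficients of $R$ are Lipschitz in $(A,B)$. With (22) and (C.1), the expression therefore changes by at most $K\varrho(1+|s|)^ne^{\tau|s|/4}$ when $p$ is replaced by $p^\circ$. Using (C.3), we conclude that
$$\|G_p-G_{p^\circ}\|\le K\varrho\int_\gamma\big(e^{\tau\operatorname{Re}s}+e^{\tau\operatorname{Re}s/2}\big)(1+|s|)^{n+1}e^{\tau|s|/4}\,|ds|\le K\varrho.\qquad∎$$
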